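# An extremal property of the Lego discrepancy with many bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent random points and any quadratic discrepancy whose two-point function is positive semidefinite, integrates to zero, is at most $M-1$ on the diagonal, and has no eigenvalue above $1$. We prove that, if the integer $M$ exceeds an absolute constant, the Lego discrepancy with $M$ equal bins (Pearson's $\chi^2$-statistic) has the largest moment generating function in this class. This holds for every $N\ge2$ and every positive argument, and there is no other maximizer. More strongly, the Lego discrepancy maximizes every moment of the associated sum over pairs of points. For the one-vertex decomposable discrepancies in the class, the same comparison holds for all $M\ge2$.

## 1 Introduction

Van Hameren and Kleiss [1] treat the $\chi^2$-statistic as one member, the *Lego discrepancy*, of the family of quadratic discrepancies. They use the diagrams of [2] to study it when the number of bins $M$ grows with the number of points $N$. For equal bins they find a Gaussian limit if $N\gg\sqrt M$ and a Poisson limit if $N\asymp\sqrt M$ (see also [3]).

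Many other discrepancies, built for example from $M-1$ trigonometric or Walsh functions, have the same mean, the same variance and the same limit for $N\to\infty$. It is natural to ask where the Lego discrepancy stands among them at finite $N$. Is it the one with the largest upward fluctuations?

A quadratic discrepancy is, up to a factor, the squared length of a sum of independent vectors. For real variables with given mean, variance and upper bound, Bennett [4] and Hoeffding [5] showed that a two-point law maximizes the generating function. For vectors, Pinelis [6] proved bounds of this type in terms of the total variance. Bounds involving the largest eigenvalue of the covariance follow from Bousquet's inequality [7] and from the inequalities for $U$-statistics in [8, 9]. These results do not identify an extremal law under the eigenvalue constraint, and we know of no result that does.

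We will show that, for large $M$, the extremal law is uniform on the vertices of a regular simplex. This is the law that gives the Lego discrepancy with equal bins. The comparison has constant one, and it requires no relation between $N$, $M$ and the order of the moment. For small $M$ we obtain it only under extra conditions, such as translation invariance. Other extremal properties of the simplex, for volumes and for Gaussian maxima, are proved in [10, 11].

Three ingredients come from earlier work. Adding a constant coordinate to a centered isotropic system is a device of Ball [10]. Reading a diagram as a product of contractions is the method of Bai and Silverstein [12] and of Mingo and Speicher [13], and our rules 1 and 3 adapt their estimates. Brailovskaya and van Handel [14] proved, by comparing a moment expansion term by term, that block-diagonal random matrices are extremal.

In our problem a term-by-term comparison fails: a diagram with seven vertices can exceed its Lego value by a factor of order $\sqrt M$. The main work is to show that such excesses are always outweighed by the deficits of other diagrams.

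## 2 The discrepancy as a sum over pairs

The integration region is a probability space with measure $dx$, and $x_1,\dots,x_N$ are independent points with this law. Let $b$ be a measurable map into a separable real Hilbert space, and put $\mathcal B(x,y)=\langle b(x),b(y)\rangle$. The discrepancy and its generating function are

$$D_N=\frac1N\sum_{i,j=1}^N\mathcal B(x_i,x_j),\qquad G(z)=\mathsf E\big[e^{zD_N}\big].\tag{1}$$

For an integer $M\ge2$, we call the discrepancy *$M$-admissible* if, for all $x$ and all vectors $\theta$,

$$\int b(y)\,dy=0,\qquad |b(x)|^2\le M-1,\qquad \int\langle b(y),\theta\rangle^2dy\le|\theta|^2.\tag{2}$$

The last condition says that no eigenvalue of $\mathcal B$ exceeds $1$. The rank of $\mathcal B$ is unrestricted. Define

$$\kappa(x)=\frac{(1,b(x))}{\sqrt M},\qquad K(x,y)=\langle\kappa(x),\kappa(y)\rangle=\frac{1+\mathcal B(x,y)}M,$$

and let $\mathcal H$ be the space in which $\kappa$ takes its values. By (2),

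$$|\kappa(x)|\le1,\qquad M\!\int\langle\kappa(y),\theta\rangle^2dy\le|\theta|^2,\qquad M\!\int K(x,y)\,dy=1.\tag{3}$$

The *pair sum* $U$ controls the discrepancy:

$$U=\sum_{i<j}K(x_i,x_j),\qquad D_N\le M-N+\frac{2M}N\,U.\tag{4}$$

Equality holds in (4) if $\mathcal B(x,x)=M-1$ everywhere.

For the Lego discrepancy with $M$ equal bins, $K(x,y)$ is $1$ if $x$ and $y$ share a bin and $0$ otherwise. This discrepancy is $M$-admissible. We denote it by $\chi^2$, its generating function by $G_{\rm L}$, and its pair sum by $U_{\rm L}$. Thus $U_{\rm L}$ counts the pairs of points that share a bin. We write

$$Y(N,k)=\mathsf E\big[U_{\rm L}^k\big],\qquad Y(N,0)=1\qquad(N\ge0).$$

## 3 Diagrams and notation

A *diagram* is a finite graph in which multiple edges are allowed, but no edge joins a vertex to itself. For a connected diagram $\Gamma$ with $v$ vertices and a root $r$, put

$$h_{\Gamma,r}(x_r)=M^{v-1}\int\prod_{\text{edges }ij}K(x_i,x_j)\prod_{i\ne r}dx_i,\qquad t(\Gamma)=\int h_{\Gamma,r}(x)\,dx.$$

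We extend $t$ multiplicatively over components. Expanding the $k$-th power gives

$$\mathsf E\big[U^k\big]=\sum_\Gamma M^{c(\Gamma)-N}\,t(\Gamma).\tag{5}$$

The sum runs over the diagrams on $\{1,\dots,N\}$ with edges labeled $1,\dots,k$, and $c(\Gamma)$ is the number of components. For equal bins $t(\Gamma)=1$, and (5) is the random-cluster expansion [15] of $Y(N,k)$.

We use the following terms for a connected diagram.

- A *bridge* is an edge whose removal disconnects the diagram. A *block* is a connected diagram with at least two edges and no cut vertex.
- The *pieces* are the components left when all bridges are deleted. A piece is either a single vertex or a tree-like union of blocks. In the second case it is *cyclic*.
- The pieces and bridges form a tree. The *skeleton* is the smallest subtree that contains all cyclic pieces.
- The diagram is *complex* if it has at least three cyclic pieces.
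- The diagram is *odd* if it has a vertex of odd degree at least $3$ whose removal leaves it connected.

The distance from the Lego discrepancy will be measured by

$$\varepsilon=1-\mu_3,\qquad\text{where}\quad\mu_p=M\iint K(x,y)^p\,dx\,dy.$$

From (3) we have $\mu_1=1$ and $\mu_3\le\mu_2\le1$, so $\varepsilon\ge0$. For $|K|\le1$ and $p\ge3$ we have $K^2-K^p\le(p-2)(K^2-K^3)$. If $p$ is also odd, then $K^p\le\frac12(K^2+K^3)$. Therefore

$$\mu_p\ge1-p\varepsilon\quad(p\ge1),\qquad\qquad\mu_p\le1-\tfrac12\varepsilon\quad(p\ge3\text{ odd}).\tag{6}$$

In estimates, $C$ and $c$ are positive absolute constants whose values may change from line to line.

## 4 Rules for the diagrams

For $p\ge1$ define $A_p:L^2\to\mathcal H^{\otimes p}$ by

$$A_pF=\sqrt M\int F(x)\,\kappa(x)^{\otimes p}dx.$$

This map is a contraction. Indeed, write $T\in\mathcal H^{\otimes p}$ as $\sum_\alpha T_\alpha\otimes e_\alpha$, with $(e_\alpha)$ an orthonormal basis of $\mathcal H^{\otimes(p-1)}$. The Cauchy–Schwarz inequality and (3) give

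$$\|A_p^*T\|_2^2=M\!\int\langle\kappa^{\otimes p},T\rangle^2\le M\sum_\alpha\int\langle\kappa,T_\alpha\rangle^2\le|T|^2.$$

Note that $|A_p1|^2=\mu_p$. The operator $P=A_1^*A_1$ has kernel $MK$ and satisfies

$$P1=1,\qquad\|PF\|_2\le\|F\|_2,\qquad\|PF\|_\infty\le\sqrt M\,\|F\|_2.\tag{7}$$

### 4.1 Rules for blocks

Let $\Gamma$ be a block. We write $t(\Gamma;F)$ when a bounded factor $F_i(x_i)$ is inserted at each vertex, and $h_{\Gamma,r}(\,\cdot\,;F)$ when this is done at each vertex except the root. If $r\ne r'$ are vertices and $r$ has degree $p$, then

$$|t(\Gamma;F)|\le|A_pF_r|\,\|F_{r'}\|_2\prod_{i\ne r,r'}\|F_i\|_\infty,\qquad\|h_{\Gamma,r}(\,\cdot\,;F)\|_\infty\le\prod_{i\ne r}\|F_i\|_\infty.\tag{rule 1}$$

To prove this we use the $st$-numbering theorem [16]. It says that the vertices of a block can be ordered, with $r$ first and $r'$ last, so that every other vertex has both an earlier and a later neighbor. (If $r$ and $r'$ are not adjacent, apply the theorem after adding an edge between them.)

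Integrate the vertices in this order, keeping one tensor factor $\mathcal H$ for each edge with exactly one end integrated. The first vertex produces $A_pF_r$. A vertex $i$ with $a\ge1$ earlier and $a'\ge1$ later edges acts as $A_{a'}F_iA_a^*$ on the relevant factors, and as the identity on the others. The last vertex applies an adjoint $A_a^*$ and pairs the result with $F_{r'}$. The powers of $M$ multiply to $M^{v-1}$, and the first inequality follows.

For the second, let $r'$ be a neighbor of $r$, and treat one edge $rr'$ as a later edge of $r'$. Start with $\kappa(x_r)^{\otimes(p-1)}$, let all other vertices act as $A_{a'}F_iA_a^*$, and pair the result with $\kappa(x_r)$.

Next we need a lower bound that is linear in $\varepsilon$. For a block with $v$ vertices and $j$ edges,

$$0\le1-t(\Gamma)\le4v^2j\,\varepsilon.\tag{rule 2}$$

The left inequality follows from rule 1. For the right one, the procedure above writes $t(\Gamma)=\langle1,V_{2v-2}\cdots V_11\rangle$, where each $V_i$ is a map

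$$A_a\otimes I:\ L^2\otimes\mathcal H^{\otimes a'}\to\mathcal H^{\otimes(a+a')}\qquad(a\ge1,\ a'\ge0)$$

or its adjoint. As reference vectors in these two spaces, take $x\mapsto\kappa(x)^{\otimes a'}$ and $A_{a+a'}1$. They lie in the unit ball and are symmetric in the factors $\mathcal H$, and $A_a\otimes I$ maps the first to the second. By (6), consecutive reference vectors therefore satisfy

$$\langle\omega_i,V_i\omega_{i-1}\rangle=\mu_{a+a'}\ge1-j\varepsilon.$$

On the unit ball, $d(u,\omega)=\sqrt{1-\langle u,\omega\rangle}$ obeys the triangle inequality. To see this, complete three given vectors to unit vectors by means of three orthogonal new coordinates. It follows that, for $|u|\le1$,

$$d(V_iu,\omega_i)=d(u,V_i^*\omega_i)\le d(u,\omega_{i-1})+\sqrt{j\varepsilon}.$$

Starting from $d(1,1)=0$, we obtain $\sqrt{1-t(\Gamma)}\le(2v-2)\sqrt{j\varepsilon}$.

### 4.2 Rules for diagrams with bridges

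Let $\Gamma$ be connected, with root $r$. Let $L=L(\Gamma,r)$ count the cyclic pieces, other than the piece of $r$, that have no further cyclic piece behind them as seen from $r$. Then

$$\|h_{\Gamma,r}\|_\infty\le M^{L/2},\qquad\|h_{\Gamma,r}\|_2\le M^{\max(L-1,\,0)/2}.\tag{rule 3}$$

We use induction on the number of bridges. A bridge leaving the piece of $r$ leads to a rooted diagram $(\Gamma',r')$, and inserts the function $Ph_{\Gamma',r'}$ at its inner end. If $\Gamma'$ is a tree, this function is $1$. Otherwise $\Gamma'$ contributes $L'=\max(L(\Gamma',r'),1)$ to $L$. By (7) and the induction hypothesis, the function then has supremum norm at most $M^{L'/2}$ and $L^2$-norm at most $M^{(L'-1)/2}$.

Now integrate the blocks of the piece of $r$, from the outside inward. By rule 1 and duality, we may either use supremum norms throughout, or bound the $L^2$-norm of the result using the $L^2$-norm of one inserted function. This gives the two bounds.

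Two consequences are

$$\begin{aligned}|t(\Gamma)|&\le1&&\text{if the skeleton has at most two leaves,}\\ |t(\Gamma)|&\le1-\tfrac14\varepsilon&&\text{if }\Gamma\text{ is odd and not complex.}\end{aligned}\tag{rule 4}$$

For the first, put the root at an end of the skeleton (anywhere, if $\Gamma$ is a tree), so that $L\le1$.

For the second, let $r$ be the vertex in the definition of oddness and $p$ its degree. All edges at $r$ lie in one block of $\Gamma$. The rest of $\Gamma$ inserts functions at the other vertices of this block. By rule 3, all but at most one of these functions are bounded by $1$, and the exceptional one has $L^2$-norm at most $1$. Rule 1 and (6) give $|t(\Gamma)|\le\sqrt{\mu_p}\le1-\varepsilon/4$.

Now let $\Gamma$ be complex. Its *trunk* is a piece with the largest number of vertices, ties being broken by the smallest vertex label. Its *branches* are those components left after deleting the trunk that contain a cycle. Each branch is attached to the trunk by one bridge. We write

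- $S$ for the set of vertices in the branches, and $s=|S|$;
- $q$ for the number of edges that meet $S$;
- $\ell+1$ for the number of leaves of the skeleton.

The set $S$ contains at least $\max(\ell,2)$ cyclic pieces. If $\ell=2$, it contains at least three pieces. Hence

$$1\le\ell\le s/2,\qquad s-\ell\ge3.\tag{8}$$

The possible excess of a complex diagram is again linear in $\varepsilon$:

$$|t(\Gamma)|\le1+4\varepsilon\,g(\Gamma),\qquad g(\Gamma)=s^2q\,M^{\ell/2}.\tag{rule 5}$$

To prove this, dismantle the branches, always working in a leaf of the current tree of pieces. If that leaf is a single vertex, delete it. This does not change $t$, because $P1=1$.

If the leaf is cyclic, it contains a block $H$ that meets the rest of the diagram in a single vertex $y$. Delete $H$ except for $y$, and call the result $\Gamma'$. Since $|h_{H,y}|\le1$, the change in $t$ has modulus

$$\Big|\int(1-h_{H,y})\,h_{\Gamma',y}\Big|\le\big(1-t(H)\big)M^{L(\Gamma',y)/2}.$$

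Here $L(\Gamma',y)$ counts the other leaves of the current skeleton. That skeleton is a subtree of the original one, so $L(\Gamma',y)\le\ell$. By rule 2, the changes add up to at most $4\varepsilon s^2qM^{\ell/2}$. The final diagram has one cyclic piece, and rule 4 completes the proof.

The excess does occur. Let $M$ be large and even. Take an atom $x_0$ of mass $1/(2M)$, divide the remaining mass equally between two sets $\Omega_\pm$, and divide $\Omega_+$ into $M/2$ equal bins. Define $b=(b_0,b_1)$ as follows.

- The real function $b_0$ equals $\sqrt{M-1}$ at $x_0$ and $\pm\frac12-\delta$ on $\Omega_\pm$, where $\delta=O(M^{-1/2})$ makes its mean zero.
- The function $b_1$ maps the bins to the vertices of a centered regular simplex of squared radius $M/2$, and vanishes elsewhere.

This $b$ satisfies (2). As $M\to\infty$, the function $h$ of a double edge tends to $\frac14$ on $\Omega_+$ and to $0$ on $\Omega_-$. So $Ph(x_0)\sim\sqrt M/16$, while $Ph$ stays bounded elsewhere. A vertex joined by bridges to three double edges therefore has $t=\int(Ph)^3\asymp\sqrt M$.

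### 4.3 Extra rule for special discrepancies

Following [2], a discrepancy is *one-vertex decomposable* if the integral of a product of factors $\mathcal B$ factorizes whenever its diagram consists of two parts sharing one vertex. Every translation invariant two-point function on a torus has this property. We have

$$|t(\Gamma)|\le1\ \text{ for all }\Gamma,\ \text{ if the discrepancy is one-vertex decomposable or }\mathcal B\ge-1.\tag{rule 6}$$

In the first case, expanding $K=(1+\mathcal B)/M$ shows that $t$ factorizes too. It is then a product over blocks and bridges, and rules 1 and 4 apply. In the second case $0\le K\le1$, and we may discard all edges outside a spanning forest. The condition $\mathcal B\ge-1$ holds automatically if $M=2$.

## 5 Various bounds

We state the results here and derive them in Section 6.

**Theorem 1.** *There is an absolute constant $M_0$ such that every $M$-admissible discrepancy with $M\ge M_0$ satisfies*

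$$\big|\mathsf E[U^k]\big|\le\mathsf E\big[U_{\rm L}^k\big]\qquad\text{for all }N\ge2\text{ and all integers }k\ge1.\tag{9}$$

*For arbitrary $M\ge2$, an $M$-admissible discrepancy satisfies the same inequality if it is one-vertex decomposable, if $\mathcal B\ge-1$, if $N\le6$, or if $k\le8$.*

**Theorem 2.** *Let the discrepancy be $M$-admissible and let $N\ge2$. Suppose that $M\ge M_0$, or that the discrepancy is one-vertex decomposable, or that $\mathcal B\ge-1$. Then*

$$G(z)\le G_{\rm L}(z)\qquad\text{for all }z>0.\tag{10}$$

*If equality holds for one $z>0$, the discrepancy is, up to null sets, a Lego discrepancy with $M$ equal bins. For even $k$ and $\tau>M-N$,*

$$\mathsf P[D_N\ge\tau]\le\frac{\mathsf E\big[(\chi^2+N-M)^k\big]}{(\tau+N-M)^k}.\tag{11}$$

*If in addition $N\le M$, then $\mathsf E[D_N^k]\le\mathsf E[(\chi^2)^k]$ for all integers $k\ge1$.*

The bound (10) extends to summands with different laws.

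**Corollary 3.** *Let $M\ge M_0$. Let $X_1,\dots,X_N$ be independent centered vectors in a separable real Hilbert space, with $|X_i|^2\le M-1$ and with covariance operators at most the identity. Let $Z_1,\dots,Z_N$ be independent and uniform on the $M$ vertices of a centered regular simplex of squared radius $M-1$. Then, for all $\eta>0$,*

$$\mathsf E\exp\big(\eta|X_1+\dots+X_N|^2\big)\le\mathsf E\exp\big(\eta|Z_1+\dots+Z_N|^2\big).$$

The component of $Z_i$ in the direction of a vertex has exactly the two-point law of Bennett and Hoeffding.

Finally, the Poisson generating function on the critical line of [1] gives a tail bound for the whole class.

**Corollary 4.** *For any sequence of $M$-admissible discrepancies with $M\to\infty$ and $\sqrt{2M}/N\to\lambda\in(0,\infty)$, and for all $\tau,\xi>0$,*

$$\limsup\,\mathsf P\!\left[\frac{D_N-(M-1)}{\sqrt{2M}}\ge\tau\right]\le\exp\!\left(\frac{e^{\lambda\xi}-1-\lambda\xi}{\lambda^2}-\xi\tau\right).$$

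## 6 Derivation of the bounds

The second part of Theorem 1 follows from (5) and rules 4 and 6, because a skeleton with three leaves requires at least $7$ vertices and $9$ edges. For large $M$ we prove the stronger inequality

$$\sum_\Gamma M^{c(\Gamma)-N}|t(\Gamma)|\le Y(N,k)\tag{12}$$

for all $N\ge0$, by induction on $k$. The case $k=0$ is trivial.

Split off the component $\gamma$ that contains the edge with label $1$. Thus $\gamma$ is a connected diagram with $n$ vertices from $\{1,\dots,N\}$ and with $j$ edge labels from $\{1,\dots,k\}$, including $1$. Give it the weight

$$w(\gamma)=M^{1-n}\,Y(N-n,k-j).$$

By (5) for equal bins, $\sum_\gamma w(\gamma)=Y(N,k)$. By the induction hypothesis, the left side of (12) is at most $\sum_\gamma w(\gamma)|t(\gamma)|$. Put

$$W=\sum_{\gamma\text{ odd}}w(\gamma),\qquad X=\sum_{\gamma\text{ complex}}w(\gamma)\,g(\gamma).$$

Since $g\ge1$, the odd diagrams that are not complex have total weight at least $W-X$. Rules 4 and 5 give

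$$\sum_\gamma w(\gamma)|t(\gamma)|\le Y(N,k)+4\varepsilon X-\tfrac14\varepsilon\,(W-X).$$

It therefore suffices to show that, for $M\ge M_0$,

$$X\le W/17.\tag{13}$$

The discrepancy no longer appears in this inequality. We write $X=X_1+X_2$, where $X_1$ contains the terms with $n\ge NM^{-17/32}$.

### 6.1 The case $n\ge NM^{-17/32}$

We replace the branches of a complex diagram by a smaller number of new vertices, in such a way that the result is odd. The edge labels are kept.

Let $R$ be the connected labeled diagram obtained from $\gamma$ by deleting $S$, and let $J$ be the set of the $q$ deleted labels. Fix values of $R,J,s,\ell$ that occur in $X_1$. These determine $n$ and $j$. Put

$$m=s-\ell,\qquad s'=\lceil3m/5\rceil,\qquad n_0=n-s,\qquad n'=n_0+s',\qquad p=s'n_0+\binom{s'}2.$$

Here $s'$ will be the number of new vertices, and $p$ is the number of vertex pairs that contain a new vertex. From (8) we obtain

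$$s'\ge\max(2,\,3s/10),\qquad m-s'\ge m/4\ge s/8,\qquad s-s'\ge2.\tag{14}$$

In particular $n'\ge3n/10$ and $p\ge s'n'/2\ge sn/25$.

**Counting the complex diagrams.** Fix the set $S$ as well. In each branch choose a spanning tree and add the attaching bridge. Every vertex of $S$ then has a parent edge, directed toward the trunk. For each vertex we record its parent, the label of its parent edge, and whether that edge is an attaching bridge, another bridge, or not a bridge.

There are at most $3^s$ choices of types and $\binom qs s!$ choices of labels. If there are $\nu$ branches, there are at most $n_0^\nu s^{s-\nu}$ choices of parents.

These data determine the pieces in $S$, say of sizes $s_i$. Each of the other $q-s$ edges lies inside a piece, so it has at most $a=\sum_i\binom{s_i}2$ possible positions. No piece is larger than the trunk, and $S$ contains at least $\ell$ pieces. Hence

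$$a\le\tfrac12n_0m\le\tfrac56p,\qquad n_0a\le ns^2\le25sp.$$

Each branch contains a cycle, so $q-s\ge\nu$, and

$$n_0^\nu s^{s-\nu}a^{q-s}=(n_0a)^\nu s^{s-\nu}a^{q-s-\nu}\le(30s)^s\big(\tfrac56p\big)^{q-s}.$$

The negative binomial series gives $q\binom qs(5/6)^{q-s}\le(s+1)6^{s+2}$. Summing also over $S$, we find that the contribution of $(R,J,s,\ell)$ to $X_1$ is at most

$$\binom{N-n_0}{s}M^{1-n}\,Y(N-n,k-j)\cdot C^sM^{\ell/2}\,s!\,s^s\,p^{q-s}.\tag{15}$$

**Counting the odd diagrams.** Choose $s'$ new vertices outside $R$, and let $r$ and $r'$ be the two smallest. Place the labels of $J$, in increasing order, as follows.

1. The first $s'-1$ edges form a forest, rooted in the vertices of $R$, that spans the new vertices other than $r$. By Cayley's formula for rooted forests, there are $(s'-1)!\,n_0(n'-1)^{s'-2}$ choices.
2. The next two edges meet $r$.
3. The next $q-s'-2$ edges occupy any of the $p$ pairs.
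4. If the degree of $r$ is now even, the last edge meets $r$. Otherwise it meets $r'$ and avoids $r$.

The result $\gamma'$ is connected, and it stays connected when $r$ is removed. The degree of $r$ is odd and at least $3$, so $\gamma'$ is odd.

Each of the three edges in steps 2 and 4 has at least $n'-2\ge n'/2$ positions. Moreover $n_0\ge n/(s+1)$, and $(s'-1)!\ge c^ss^{s'+2}$ by (14). For a given set of new vertices, the number of diagrams $\gamma'$ is therefore at least

$$c^s(sn)^{s'+2}p^{q-s'-2}\ge(c/25)^s(sn)^sp^{q-s}.$$

So the odd diagrams constructed from $(R,J,s,\ell)$ have total weight at least

$$\binom{N-n_0}{s'}M^{1-n'}\,Y(N-n',k-j)\cdot c^s(sn)^sp^{q-s}.\tag{16}$$

**Comparison.** The function $Y$ is nondecreasing in its first argument. Hence (15) is at most (16) multiplied by

$$C^sM^{\ell/2}\Big(\frac NM\Big)^{s-s'}\frac{s'!}{n^s}.$$

For fixed $s$ and $\ell$, a diagram $\gamma'$ determines $n$. Together with its set of new vertices, it also determines $R$ and $J$. It is therefore used at most $\binom{n'}{s'}\le n^{s'}/s'!$ times. Since $N/(Mn)\le M^{-15/32}$, (14) gives

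$$M^{\ell/2}\Big(\frac N{Mn}\Big)^{s-s'}\le M^{s/32-(m-s')/2}\le M^{-s/32}.$$

Summing over $\ell\le s/2$ and over $s$, we conclude that

$$X_1\le W\sum_{s\ge4}\big(CM^{-1/32}\big)^s.\tag{17}$$

### 6.2 The case $n<NM^{-17/32}$

A complex diagram has $n\ge6$ and $j\ge n+2$. We may therefore assume that $N>6\sqrt M$ and $k\ge8$, since otherwise $X_2=0$. Put

$$k'=k-3,\qquad\sigma=k'/N,\qquad\rho=\min(1,Me^{-\sigma}).$$

We compare with the triple edges on two vertices. They are odd, and their total weight is

$$W_3=\binom N2\binom{k-1}2M^{-1}\,Y(N-2,k')\le W.$$

Appendix A provides a number $\beta>0$ such that, for $2\le n\le N$ and $0\le i\le k'$,

$$Y(N-n,k'-i)\le\rho^{\,n-2}\Big(\frac\beta{k'}\Big)^iY(N-2,k'),\qquad\beta N\le C\big(\sqrt M\log M+\sigma\big).\tag{18}$$

Let $f=j-n+1\ge3$. By choosing a spanning tree first, we see that the number of connected $\gamma$ with given $n$ and $j$ is at most

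$$\binom Nn\binom{k-1}{j-1}\,n^{n-2}\,\frac{j!}{f!}\,n^{2f}.$$

Since $s\le n-2$, (8) gives $g(\gamma)\le n^2jM^{(n-2)/4}$. Also

$$\binom Nn\Big/\binom N2\le\frac{2N^{n-2}}{n!},\qquad\binom{k-1}{j-1}\Big/\binom{k-1}2\le\frac{2k'^{\,j-3}}{(j-1)!}.$$

By (18) with $i=j-3$, the contribution of $(n,j)$ to $X_2/W_3$ is thus at most

$$4j^2n^4\,\frac{n^n}{n!}\,\big(N\rho\beta M^{-3/4}\big)^{n-2}\,\frac{(\beta n^2)^{f-2}}{f!}.$$

We use $j\le nf$, $\;f^2/f!\le2/(f-2)!$ and $n^2\le2n(n-2)$. The sum over $f$ is then at most

$$\big(CM^{-3/4}\,\beta N\rho\,e^{2\beta n}\big)^{n-2}.$$

In the present range of $n$, (18) gives $\beta n\le C(1+\sigma/\sqrt M)$. If $\sigma\le4\log M$, this is bounded. If $\sigma>4\log M$, then $\rho\le e^{-3\sigma/4}$, while $e^{2\beta n}\le Ce^{\sigma/4}$ once $M$ exceeds an absolute constant. In both cases

$$\beta N\rho\,e^{2\beta n}\le C\sqrt M\log M,$$

and so

$$X_2\le W\sum_{n\ge6}\big(CM^{-1/4}\log M\big)^{n-2}.\tag{19}$$

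The series in (17) and (19) do not depend on $N$ or $k$, and they tend to zero as $M\to\infty$. This proves (13), and with it Theorem 1.

### 6.3 The consequences

Inequality (10) follows from (4) and (9) by expanding the exponential. Inequality (11) is Markov's inequality for $U^k$. If $N\le M$, every power of the right side of (4) is a polynomial in $U$ with nonnegative coefficients. Since $D_N\ge0$, this gives the last claim of Theorem 2.

Equality in (10) forces $\mathsf E[U^3]=\mathsf E[U_{\rm L}^3]$. Every diagram with three edges has $t\le1$, and the triple edge has $t=1-\varepsilon$. So $\varepsilon=0$. Then $\mu_2=\mu_3$, which means that $K\in\{0,1\}$ almost everywhere.

By continuity, all inner products between points in the support of the law of $\kappa$ are $0$ or $1$. These points are nonzero, because their first coordinate is $M^{-1/2}$, so they form an orthonormal set. Each such point $\theta$ has mass $\int\langle\theta,\kappa(y)\rangle dy=1/M$. Their preimages under $\kappa$ are the $M$ equal bins, and Theorem 2 is proved.

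For Corollary 3, orthogonal projection and monotone convergence reduce the problem to finite dimension. Let $\phi$ be a standard Gaussian vector, and put $\Lambda_i(\phi)=\mathsf E_{X_i}\exp(\sqrt{2\eta}\,\langle\phi,X_i\rangle)$. By Hölder's inequality,

$$\mathsf E\exp\Big(\eta\Big|\sum_iX_i\Big|^2\Big)=\mathsf E\prod_i\Lambda_i(\phi)\le\prod_i\big(\mathsf E\,\Lambda_i(\phi)^N\big)^{1/N}.$$

Each $\mathsf E\,\Lambda_i^N$ equals $G(\eta N)$ for an $M$-admissible discrepancy, so (10) applies. The case $N=1$ is trivial.

In the limit of Corollary 4, the only diagrams that survive in the expansion (5) of $Y(N,k)$ are those whose components have at most two vertices. Hence the moments of $U_{\rm L}$ converge to those of a Poisson variable with mean $\lambda^{-2}$. By (4), the event in question implies $\lambda U\ge\tau+\lambda^{-1}+o(1)$.

A Taylor polynomial of even degree of $e^{\lambda\xi U}$ is positive on the real line and has positive coefficients. Apply Markov's inequality and (9) to it, let $M\to\infty$, and then let the degree tend to infinity. This gives the stated bound.

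## 7 Conclusions

For $M\ge M_0$, the $\chi^2$-statistic with $M$ equal bins is the exact worst case among $M$-admissible discrepancies, for all moments of the pair sum and for the generating function at positive argument. This holds for every number of points. In particular, the moments of the number of pairs that share a bin give tail bounds for every discrepancy in the class. For one-vertex decomposable discrepancies, no lower bound on $M$ is needed.

We have not computed $M_0$, and the estimates above would give a very large value. For $3\le M<M_0$, the comparison remains open outside the cases listed in Theorem 1. We have compared the unshifted moments of $D_N$ only for $N\le M$.

## Appendix A

We prove (18), assuming $N>6\sqrt M$ and $k'\ge5$. Put

$$u=Y(N-2,k')^{1/k'},\qquad\beta=ek'/u.$$

Place $N'<N$ points in $M$ equal bins. A fullest bin contains at least $2U_{\rm L}/N$ points, and one more point falls into that bin with probability $1/M$. Therefore

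$$Y(N'+1,k')\ge M^{-1}(1+2/N)^{k'}\,Y(N',k')\ge M^{-1}e^\sigma\,Y(N',k').$$

Together with monotonicity, this gives $Y(N-n,k')\le\rho^{\,n-2}u^{k'}$. By Lyapunov's inequality,

$$Y(N-n,k'-i)\le\big(\rho^{\,n-2}u^{k'}\big)^{1-i/k'}\le\rho^{\,n-2}u^{k'}(e/u)^i,$$

where we used $\rho^{-(n-2)/k'}\le e^{\sigma N/k'}=e$. This is the first inequality in (18).

For the second, suppose first that $k'\le N\log M/\sqrt M$. Then the bound $u\ge Y(N-2,1)=\binom{N-2}2/M$ gives $\beta N\le C\sqrt M\log M$.

Otherwise $k'/\log M>6$. Put $d=\min(N-2,\lfloor k'/\log M\rfloor)$, so that $d\ge6$. The first $d$ points share a bin with probability at least $M^{-d}\ge e^{-k'}$, so $u\ge e^{-1}\binom d2$. Hence

$$\beta N\le C\max\Big(\frac{k'}N,\ \frac{N\log^2M}{k'}\Big)\le C\max\big(\sigma,\ \sqrt M\log M\big).$$
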